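# The price of finite memory in translation-equivariant stochastic algorithms for quantile estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider recursive quantile estimators for independent, identically distributed data that store the current estimate and one of $M$ auxiliary states. Updates may be randomized, time-dependent and of any shape, provided they use the observation and the estimate only through their difference. Efficiency is measured against the sample quantile, and requires asymptotic normality with convergence of the normalized mean squared error. Suppose it is known only that the density is continuous at the quantile, with a value in $[a_0,Ra_0]$. For $M=1$, the best guaranteed efficiency is $4R/(1+R)^2$, and the unsmoothed Robbins–Monro algorithm attains it. For every $M$, it is at most $\tanh(x)/x$ with $x=(\log R)/(2M)$, and an explicit algorithm attains this value with two more states.

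## 1. Introduction

A Value at Risk, a flood level and a latency threshold are all quantiles, and they often have to be monitored while data keep arriving. The sample quantile of order $p$ has asymptotic variance $p(1-p)/f(q)^2$, where $f$ is the density and $q$ the quantile, but it requires storing the data. The algorithm of Robbins and Monro (1951) stores one number. With steps $c/n$, it reaches the same variance only if $c=1/f(q)$ (Sacks, 1958).

Two kinds of improvement have been pursued. The first adds memory. Venter (1967), Lai and Robbins (1979), Tierney (1983) and Holst (1987) estimate the unknown slope, while Polyak and Juditsky (1992) keep an average of the iterates. The second changes the shape of the update, so that the step depends on how far the observation is from the estimate. Examples appear in Engle and Manganelli (2004) and Chen et al. (2025).

Amiri and Thiam (2014) combine the two by coupling a smoothed update with a recursive density estimator. Their limiting variance is that of Holst's unsmoothed algorithm, and smoothing did better in 52% of their simulated cases. This raises two questions. Can a well-chosen update replace the auxiliary statistic? If not, how much auxiliary memory does a given efficiency require?

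The closest results that we know address different questions. Anbar (1973) optimizes the transformation of the responses for a known noise law. Ge et al. (2019) show that the last iterate of stochastic gradient descent for least squares is suboptimal infinitely often for every step size sequence, but the form of their update is fixed. Kipnis and Duchi (2019) restrict communication and show that certain non-adaptive one-bit schemes are efficient at only finitely many parameter values. Ma et al. (2014) give quantile algorithms with one or two memory cells, and Karnin et al. (2016) study the space needed for a given rank error on arbitrary streams. Hypothesis testing with finite memory goes back to Cover (1969) and Hellman and Cover (1970).

We answer both questions for translation-equivariant recursions, with efficiency defined as in Section 3. Our contributions are:

(i) a necessary condition on the efficiencies that an algorithm with $M$ auxiliary states can guarantee;

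(ii) a proof that, without auxiliary memory, no update gives a better first-order guarantee than the original Robbins–Monro algorithm;

(iii) an explicit relation between memory and guaranteed efficiency, sharp to within two states.

Section 2 presents the algorithms and Section 3 the results. Section 4 gives numerical values. The proofs are in Section 5, and technical lemmas are collected in the Appendix.

## 2. Presentation of the algorithms

Let $X_1,X_2,\dots$ be i.i.d. with distribution function $F$, density $f$ and $p$-quantile $q$, where $0<p<1$. Put $\sigma^2=p(1-p)$ and $\psi(u)=p-\mathbb 1_{\{u\le0\}}$.

An **$M$-state algorithm** is a recursion
$$
\begin{cases}
x_n=x_{n-1}+G_n(s_{n-1},\,X_n-x_{n-1},\,W_n),\\
s_n=T_n(s_{n-1},\,X_n-x_{n-1},\,W_n)\in\{1,\dots,M\},
\end{cases}\tag{1}
$$
where $(x_0,s_0)$ is fixed and the $W_n$ are i.i.d. random seeds, independent of the data. The functions $G_n$ and $T_n$ are only assumed measurable. In particular, the steps need not be bounded or of order $1/n$.

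The form (1) expresses translation equivariance. Some such restriction is needed to give memory a meaning, since otherwise further statistics could be stored in the digits of $x_n$ and read back.

The update of Amiri and Thiam (2014) is
$$x_n=x_{n-1}+\frac1{na_n}\Big[p-H\Big(\frac{x_{n-1}-X_n}{b_n}\Big)\Big],$$
where $H$ is an integrated kernel and $a_n$ a truncated recursive density estimate. With deterministic $a_n$, this is a one-state algorithm for any $H$ and $b_n$. If the density estimate is rounded to $M$ levels at each step, it is an $M$-state algorithm.

We now construct our algorithm. Let $a_0>0$, $R>1$, $M\ge3$ and $t=(\log R)/(M-2)$. Epoch $m\ge 0$ consists of the times $m^2<n\le(m+1)^2$. Writing $\{\cdot\}$ for the fractional part, define
$$d_{m,j}=a_0\exp\big(t(j-1+\{m\sqrt2\})\big),\qquad 0\le j\le M-1 .$$
During epoch $m$, use
$$
x_n=x_{n-1}+\frac{c_n}{n}\,\psi(X_n-x_{n-1}),\qquad c_n=\frac{t}{(e^t-1)\,d_{m,\,s_{n-1}-1}} .\tag{2}
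$$

The state is selected at the beginning of each epoch. Put $k=\lceil\log\log(m+16)\rceil$, and call $X_n$ a *hit* if $|X_n-x_{n-1}|\le1/(2k)$.

- The epoch starts in state 1 and runs stages $j=1,\dots,M-2$ in turn.
- Stage $j$ has $\lceil(k/d_{m,j})^k\rceil$ trials, each of $k$ consecutive observations.
- A trial of stage $j$ that starts in state $j$ ends in state $j+1$ if all its observations are hits. Otherwise it ends in state $j$. During the trial, state $M$ means "only hits so far".
- A trial of stage $j$ that starts in another state leaves it unchanged.
- After the last stage, the state is held until the epoch ends.

The stages take $m^{o(1)}$ observations. They are cut short in the finitely many epochs where they do not fit. Their schedule is deterministic, so this is an $M$-state algorithm.

Testing by runs is due to Cover (1969); see also Koplowitz (1975). Shifting the grid between epochs is a form of dithering (Roberts, 1962).

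## 3. Assumptions and main results

For $a>0$, let $\mathcal F(a)$ be the class of distributions satisfying:

**(A1)** $F$ has a density $f$ that is continuous at $q$, and $f(q)=a$.

An algorithm **guarantees efficiency $\varepsilon$ at $a$** if the following holds for every $F\in\mathcal F(a)$:

**(A2)** For some $v=v(F)\le\sigma^2/(\varepsilon a^2)$,
$$\sqrt n(x_n-q)\xrightarrow{\mathcal D}\mathcal N(0,v)\quad\text{and}\quad n\,\mathbb E(x_n-q)^2\to v .$$

No uniformity in $F$ is required. Our first theorem reduces an arbitrary algorithm to a random list of $M$ gains that does not depend on $a$.

**Theorem 1.** *Let $\mathcal A\subset(0,\infty)$ be nonempty. Suppose that an $M$-state algorithm guarantees efficiency $\varepsilon(a)\in(0,1]$ at each $a\in\mathcal A$. Then there is a probability measure $\nu$ on $[0,\infty]^M$ such that*
$$
\int\min_{1\le s\le M}\big(1-\varepsilon(a)\,a\,c_s\big)^2\,\nu(dc)\le1-\varepsilon(a)\qquad\text{for all }a\in\mathcal A.\tag{3}
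$$
*In particular:*

(a) *$\varepsilon(a)=1$ for at most $M$ values of $a$.*

(b) *If $M=1$, there is $c>0$ such that $\varepsilon(a)\le(2ca-1)/(ca)^2$ for all $a\in\mathcal A$.*

The bound in (b) is the efficiency of the unsmoothed Robbins–Monro algorithm with steps $c/n$. Thus one such algorithm matches the guarantee of any given one-state algorithm at all density values simultaneously.

Let $\mathrm{Eff}_M(R)$ be the supremum of the $\varepsilon$ that a single $M$-state algorithm can guarantee at every $a\in[a_0,Ra_0]$. Write $\varphi(x)=\tanh(x)/x$.

**Theorem 2.** *Let $R>1$.*

(a) *$\mathrm{Eff}_1(R)=4R/(1+R)^2$. This value is attained by the Robbins–Monro algorithm with $c=(1+R)/(2Ra_0)$.*

(b) *For every $M\ge1$,*
$$\mathrm{Eff}_M(R)\le\varphi\Big(\frac{\log R}{2M}\Big).$$

(c) *For $M\ge3$, algorithm (2) guarantees efficiency*
$$\varphi\Big(\frac{\log R}{2(M-2)}\Big)$$
*at every $a\in[a_0,Ra_0]$.*

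The ratio of the bounds in (c) and (b) is at least $1-2/M$ for every $R$. For fixed $R$,
$$1-\mathrm{Eff}_M(R)\sim\frac{(\log R)^2}{12M^2}\qquad(M\to\infty),$$
so each additional bit eventually divides the loss by four. A fixed efficiency in $(0,1)$ requires $\log_2\log R+O(1)$ auxiliary bits as $R\to\infty$, and this many suffice. No finite memory guarantees a common positive efficiency at all $a>0$.

These are first-order statements, and they do not exclude second-order gains from smoothing (Azzalini, 1981). The proof of Theorem 1 uses only infinitely differentiable densities, but their derivatives have no common bound. We make no claim for classes with such a bound, or for parametric families.

## 4. Numerical illustration

The table gives rounded values of the formulas in Theorem 2 for $R=10^6$. No simulation is involved.

| Auxiliary bits | $M$ | Attained efficiency | Upper bound |
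|---|---|---|---|
| 0 | 1 | $4.0\times10^{-6}$ | $4.0\times10^{-6}$ |
| 2 | 4 | 0.289 | 0.544 |
| 4 | 16 | 0.926 | 0.942 |
| 6 | 64 | 0.9959 | 0.9961 |
| 8 | 256 | 0.99975 | 0.99976 |

## 5. Proofs

For a real random variable $Y$ and a finitely valued variable $s'$, define the truncated residual variance
$$\mathcal V_\Gamma(Y\mid s')=\inf_h\mathbb E\big[(Y-h(s'))^2\wedge\Gamma\big].$$
We write $\mathcal V_\Gamma(Y)$ when $h$ is restricted to constants. Total variation distance is denoted by $\|P-Q\|$.

In a **free run with density $g$**, the inputs $X_i-x_{i-1}$ in (1) are replaced by i.i.d. variables $Z_i$ with density $g$. For a run over a given time interval, $s$ is the initial state, $s'$ the final state and $D$ the total displacement.

### 5.1. Proof of Theorem 1

The idea is that the auxiliary state, observed at widely spaced times, is almost unaffected by the estimation error. Conditionally on these states the error follows a linear recursion, whose loss of information can be computed.

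Probability measures on $[0,\infty]^M$ form a weakly compact set. By compactness and monotone convergence, it suffices to treat finite $\mathcal A$ and to find, for each $A\ge1$ and each small $\delta>0$, a measure $\nu$ with
$$
\int\min_s\big[(1-\varepsilon(a)ac_s)^2\wedge A\big]\,\nu(dc)\le1-\varepsilon(a)+C\delta,\qquad a\in\mathcal A.\tag{4}
$$
Here and below, $C$ depends only on $p$, $\mathcal A$, $\varepsilon(\cdot)$ and $A$. Since $\mathcal A$ is finite, all auxiliary constants can be chosen common to all $a$. We write $\varepsilon=\varepsilon(a)$ and $J=a^2/\sigma^2$.

**Step 1. Extracting the gains.** Put $y_-=\frac12\min_a a\varepsilon(a)$ and $y_+=3\max_a a$. Let $g_0$ be a logistic density with $p$-quantile zero. By Lemma 3, choose $k$ so that in every free run of length $k$ with density $g_0$, the sum $S=\sum\psi(Z_i)$ satisfies
$$v_0:=\mathbb E\operatorname{Var}(S\mid s')\ge(1-\delta)k\sigma^2 .$$
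Set $\Gamma=(ky_+/y_-)^2$. For the run over times $n+1,\dots,n+k$ from state $s$, let $r(y)^2=\mathcal V_\Gamma(S-ynD\mid s')$.

Take $y\ne y'$ in $[y_-,y_+]$, and residuals $Y=S-ynD-h(s')$ and $Y'=S-y'nD-h'(s')$. Then $y'Y-yY'=(y'-y)(S-h''(s'))$ for some $h''$. The sum $S$ lies in an interval of length $k$. After projecting $h''$ onto that interval, the choice of $\Gamma$ gives
$$|y-y'|\,|S-h''(s')|\le y'\big(|Y|\wedge\sqrt\Gamma\big)+y\big(|Y'|\wedge\sqrt\Gamma\big).$$
Minkowski's inequality yields $|y-y'|\sqrt{v_0}\le y'r(y)+yr(y')$. Hence the closed intervals with centres $1/y$ and radii $r(y)/(y\sqrt{v_0})$ intersect pairwise, and so have a common point $c_{n,s}$. Therefore
$$
\mathcal V_\Gamma(S-ynD\mid s')\ge(1-\delta)k\sigma^2(1-yc_{n,s})^2,\qquad y\in[y_-,y_+].\tag{5}
$$
A negative $c_{n,s}$ can be replaced by zero. These numbers do not depend on which $a\in\mathcal A$ is true.

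**Step 2. Choosing the distributions.** For each $a$, modify $g_0$ on a compact set to obtain a positive smooth density $g_a$ with $p$-quantile zero, $g_a(0)=a$ and $\|g_a-g_0\|_1<\delta/(k\Gamma)$. It suffices to add a narrow peak or dip at zero and restore the mass on each half-line.

Let $\ell_a=-g_a'/g_a$. Both $\ell_a$ and $a\psi/\sigma^2$ have $g_a$-integral $-a$ on the negative half-line and $a$ on the positive one. Choose a smooth $\chi_a$, bounded together with its derivatives, with these same two integrals, with $\chi_a(0)=\ell_a(0)$, and within $\delta/2$ of $a\psi/\sigma^2$ in $L^2(g_a)$. Define
$$f_\theta(x)=g_a(x-\theta)\big[1+\theta(\chi_a-\ell_a)(x-\theta)\big].$$

For $|\theta|\le\theta_0$, with $\theta_0$ small, this density belongs to $\mathcal F(a)$ and has quantile $\theta$. The first and second derivatives of $\log f_\theta(x)$ in $(\theta,x)$ are bounded. Write
$$g=f_\theta(\theta+\cdot),\qquad \chi=(\partial_\theta\log f_\theta)(\theta+\cdot),\qquad \ell=-g'/g .$$
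At $\theta=0$ we have $\chi=\chi_a$. After decreasing $\theta_0$,
$$
\|g-g_0\|_1\le\delta/(k\Gamma),\qquad\|\chi-a\psi/\sigma^2\|_{L^2(g)}\le\delta.\tag{6}
$$

Choose $z>0$ so that $\mathbb P(|\mathcal N(0,1/(\varepsilon J))|>z)\le\delta$. For a large integer $N$, put
$$u=2(z+1)/\delta,\qquad\tau_N=u/\sqrt N,\qquad N'=Ne^{1/\delta}.$$
By (A2), the bounded functions
$$\rho_n(\theta)=\sum_{a\in\mathcal A}\big(\mathbb P_{f_\theta}(\sqrt n|x_n-\theta|>z)-\delta\big)_+$$
tend to zero pointwise, hence in $L^1[-\theta_0,\theta_0]$. Following the almost-everywhere argument of Bahadur (1964), we can therefore fix $\theta\in(-\theta_0/2,\theta_0/2)$ and a subsequence of $N$ along which
$$
\frac1N\sum_{N\le n\le N'}\rho_n(\theta+\tau_N)\to0.\tag{7}
$$

For $\tau\in\{0,\tau_N\}$, let $P_\tau$ be the law of the process up to time $N'$ under $f_{\theta+\tau}$, with expectation $E_\tau$. Constants $C_*$ may depend on the algorithm and on all choices in Steps 1 and 2. The symbols $O$ and $o$ refer to $N\to\infty$ along the subsequence, with every other parameter fixed.

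The chi-square divergence for one observation is at most $C_*\tau^2$. Consequently
$$
P_\tau(E)\le C_*P_0(E)^{1/2}\quad\text{for every event }E.\tag{8}
$$
For the same reason, we can fix $\beta\in(0,1)$ so that the laws of the first $\lfloor\beta N\rfloor$ observations under $P_0$ and $P_{\tau_N}$ are within $\delta$ in total variation.

**Step 3. Blocks and labels.** Let $K$ be a multiple of $k$ and let $B>0$; both are chosen in Step 4. Block $j$ is $(n_{j-1},n_j]$, where $n_j=\lfloor\beta N\rfloor+jK\le N'$. For the rest of this proof, $s_j$ denotes the state at time $n_j$, and $e_j=x_{n_j}-\theta$.

By equivariance, the displacement $D$ and final state $s'$ of block $j$ are functions of its initial state, its seeds and the variables $U_i=X_i-x_{n_{j-1}}$. Under $P_\tau$, given the past, the $U_i$ are i.i.d. with density $f_{\theta+\tau}(\theta+e+\cdot)$, where $e=e_{j-1}$.

The *reference law* $P^r$ of a block, given its initial state, is the case $\tau=e=0$. Put
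$$S=\sum\psi(U_i),\qquad\Phi=\sum\chi(U_i),\qquad L=\sum\ell(U_i).$$
The likelihood ratio of the block with respect to $P^r$ is
$$
\exp\{\tau\Phi-eL+O(\tau^2+e^2)\}.\tag{9}
$$
Since scores have mean zero, its Kullback–Leibler divergence from $P^r$ is at most $C_*K(\tau^2+e^2)$, for every $e$.

Choose $m_j(s,s')$ to maximize $P^r(|D-m|\le B/N\mid s,s')$ over $m$. Call the block *exceptional* if either of the following occurs:

1. At some time in the block, the estimate is more than $N^{-1/4}$ from its value at the start of the block.
2. $|D-m_j(s,s')|>B/N$.

The *label* $\omega_j$ is $s_j$ for a non-exceptional block. For an exceptional block, it consists of $s_j$ and all the $U_i$ and seeds. Let $\pi_j(s)$ be the reference probability of an exceptional block, and let $\bar\pi$ be the average over $j$ of $E_0\pi_j(s_{j-1})$. We claim that, for each $K$,
$$
\lim_{B\to\infty}\limsup_N\bar\pi=0.\tag{10}
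$$

Under $P_0$, the conditional law of a block is within $O(|e_{j-1}|)$ of $P^r$ in total variation. Event 1 has $P_0$-probability $o(1)$ by (A2). It thus suffices to bound the $P_0$-mean of the average of
$$\pi_j'=P^r(\text{event 2}\mid s_{j-1},s_j).$$

Let $P^\circ$ agree with $P_0$ up to time $n_0$ and use the reference law in every block. By (A2), $\mathrm{KL}(P_0\|P^\circ)\le C_*$. Hence $P_0(E)\le C_*/\log(1/P^\circ(E))$ for every event $E$. Under $P^\circ$, the displacements $D_j$ are independent given the states. For fixed $w,\xi>0$ and large $N$, Lemma 6 gives
$$P^\circ\Big(\Big|\sum_jD_j\Big|\le\frac w{\sqrt N},\ \sum_j\pi'_j\ge\xi N\Big)\le\frac{Cw}{B\sqrt\xi}.$$
So the $P_0$-probability of this event is also small when $B$ is large. Since $\sqrt N\sum_jD_j$ is tight under $P_0$, (10) follows.

We will also use the following **coupling**. Until event 1 occurs, the actual input at each step of a reference block is $U_i$ shifted by a predictable amount of at most $N^{-1/4}$. Its conditional law is then within $O(N^{-1/4})$ of $g$. The block can therefore be coupled with a free run of density $g$ so that, outside an event of probability $\pi_j(s)+o(1)$, the variables $s'$, $D$ and $S$ agree, while $\Phi$ and $L$ differ by $o(1)$.

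**Step 4. Making the labels autonomous.** Let $\eta>0$. For large $K$, Lemma 3 shows that in a free run the conditional means of $\Phi$ and $L$ given $s'$ have second moments summing to at most $\eta K$.

For bounded $Y$,
$$\mathbb E(\mathbb E[Y\mid s'])^2=\mathbb EY^2-\inf_{|h|\le\|Y\|_\infty}\mathbb E(Y-h(s'))^2,$$
and the same identity holds for conditioning on $\omega_j$. We have $|\Phi|+|L|\le C_*K$, and $\omega_j=s'$ on non-exceptional blocks. The coupling thus gives
$$
E^r\big(E^r[\Phi\mid\omega_j]\big)^2+E^r\big(E^r[L\mid\omega_j]\big)^2\le\eta K+C_*K^2\pi_j(s)+o(1).\tag{11}
$$

Define a law $Q_\tau$ as follows. Up to time $n_0$, use $P_0$. In block $j$, first draw $\omega_j$ from its reference law given $s_{j-1}$. Then draw the block from its $P_\tau$-conditional law given the past and $\omega_j$.

Let $\mathcal G$ be generated by the history up to $n_0$ and all the labels. Its law is the same under $Q_0$ and $Q_{\tau_N}$.

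Let $\Delta_j$ be the conditional Kullback–Leibler divergence of block $j$ under $P_\tau$ from its law under $Q_\tau$. It equals the divergence between the two laws of $\omega_j$, so it is always at most $C_*K(\tau^2+e_{j-1}^2)$. Fix $z'\ge u$. When $|e_{j-1}|\le z'/\sqrt N$, we bound $\Delta_j$ by the chi-square divergence and use (9) and (11):
$$\Delta_j\le C_*(\tau^2+e_{j-1}^2)\big(\eta K+K^2\pi_j(s_{j-1})\big)+o(1/N).$$
Summing over the blocks,
$$E_0\sum_j\Delta_j\le C_*\Big(\eta+Kz'^2\bar\pi+\max_jE_0\big[Ne_j^2\,\mathbb 1_{\{Ne_j^2>z'^2\}}\big]\Big)+o(1).$$

By (A2), the variables $n(x_n-\theta)^2$ are uniformly integrable for large $n$. The right side can therefore be made arbitrarily small by choosing $z'$ large and $\eta$ small, then $K$, and finally $B$ by (10). Lemma 5, inequality (8) and the choice of $\beta$ now give, for large $N$,
$$
\|P_0-Q_0\|\le\delta',\qquad\|P_{\tau_N}-Q_{\tau_N}\|\le2\delta.\tag{12}
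$$
Here $\delta'\in(0,\delta)$ can be prescribed in advance. Its value, given in Step 5, depends only on $\delta$ and the numbers $\varepsilon J$.

Let $\Gamma'$ be given by Lemma 4 for $m=K/k$, $\Gamma$ and $\delta$. We also take $B$ large enough that $\bar\pi\le\delta^2/\Gamma'$ for large $N$.

**Step 5. The conditional linear recursion.** Define the $\mathcal G$-measurable quantities
$$b_j=E^r[D\mid\omega_j],\qquad \gamma_j=\operatorname{Cov}^r(D,\Phi\mid\omega_j),$$
$$\lambda_j=\operatorname{Cov}^r(D,L\mid\omega_j),\qquad v_j=\operatorname{Var}^r(D\mid\omega_j),\qquad j\ge1 .$$
We always have $|D_j-b_j|\le2B/N$; on an exceptional block the difference is zero. Thus $\gamma_j,\lambda_j=O(1/N)$ and $v_j=O(1/N^2)$. By (9), under $Q_\tau$ and given $\mathcal G$,
$$e_j=(1-\lambda_j)e_{j-1}+b_j+\tau\gamma_j+\zeta_j+O\big((\tau^2+e_{j-1}^2)/N\big).$$
The $\zeta_j$ are martingale differences of size $O(1/N)$, with conditional variances $v_j+O((|\tau|+|e_{j-1}|)/N^2)$.

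Starting from $\mu_0=e_0$ and $\alpha_0=V_0=0$, put
$$\mu_j=(1-\lambda_j)\mu_{j-1}+b_j,\quad\alpha_j=(1-\lambda_j)\alpha_{j-1}+\gamma_j,\quad V_j=(1-\lambda_j)^2V_{j-1}+v_j .$$
All products of consecutive factors $1-\lambda_j$ are bounded above and away from zero, uniformly in large $N$.

The event $\sum_je_j^2\le N^{1/4}$ has $P_\tau$-probability $1-o(1)$, by (A2) and (8). On it, the accumulated remainders are $o(N^{-1/2})$ in the recursion and $o(1/N)$ in the variance. Once the partial sums of $e_j^2$ exceed $N^{1/4}$, replace the remaining $\zeta_j$ by centred displacements drawn from their reference conditional laws. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) then applies conditionally on $\mathcal G$. All the bounds are deterministic, so the approximation is uniform.

It follows that the $P_\tau$-law of $\sqrt{n_j}(e_j-\tau)$ is within Prokhorov distance $2\|P_\tau-Q_\tau\|+o(1)$ of the law of
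$$
\sqrt{n_j}\big(\mu_j+\tau(\alpha_j-1)+\sqrt{V_j}\,Z\big),\tag{13}
$$
where $Z$ is standard normal and independent of $\mathcal G$. From now on, $\mathbb P$ and $\mathbb E$ refer to this common law of $(\mathcal G,Z)$. We draw two consequences for $n_j\ge N$.

First, the two versions of (13) differ by at least $u|\alpha_j-1|$. If $|\alpha_j-1|>\delta$, one of them exceeds $z+1$ in absolute value. Hence
$$
\mathbb P(|\alpha_j-1|>\delta)\le C\delta+\rho_{n_j}(\theta+\tau_N)+o(1).\tag{14}
$$

Second, let $v^*=1/(\varepsilon J)$. Shifting a centred normal variable increases its two-sided tail probabilities. So (13) with $\tau=0$ and (A2) give, for $w>1$,
$$\mathbb P\big(n_jV_j>(1+\delta)v^*\big)\,\mathbb P\big(\sqrt{(1+\delta)v^*}|Z|>w\big)\le\mathbb P\big(\sqrt{v^*}|Z|>w-1\big)+2\delta'+o(1).$$
Choose $w$ so that the normal tail on the right is at most $\delta/2$ times the one on the left. Choose $\delta'$ to be at most $\delta/4$ times the tail on the left. Then
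$$
\mathbb P\big(n_jV_j>(1+\delta)v^*\big)\le\delta+o(1).\tag{15}
$$

**Step 6. The information lost in a block.** Let $\tilde V_j$ satisfy the same recursion as $V_j$, starting from $\tilde V_0=\vartheta/N$. Take the constant $\vartheta>0$ so small that $n_j(\tilde V_j-V_j)\le\delta v^*$ for all $j$. Then $\tilde V_j$ is of exact order $1/N$. Define
$$I_j=\frac{\alpha_j^2}{\tilde V_j},\qquad\iota_j=\frac{I_j}{n_jJ},\qquad\kappa_j=\frac{\alpha_{j-1}}{\tilde V_{j-1}} .$$
The factors $1-\lambda_j$ cancel to first order in $I_j$, and we obtain
$$
\begin{aligned}
I_j-I_{j-1}&=2\kappa_j\gamma_j-\kappa_j^2v_j+O(1/N)\\
&=\operatorname{Var}^r(\Phi\mid\omega_j)-\operatorname{Var}^r(\Phi-\kappa_jD\mid\omega_j)+O(1/N).
\end{aligned}\tag{16}
$$
These increments are bounded, and $\kappa_j$ is determined before $\omega_j$ is drawn. Put
$$\Lambda_j=\frac{E^r\operatorname{Var}^r(\Phi-\kappa_jD\mid\omega_j)}{KJ}\ge0 .$$
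By (6), the conditional mean of (16) given the earlier labels is at most $KJ(1+C\delta-\Lambda_j)$. Dropping the negative term in (16) and using Chebyshev's inequality for martingales, we also get $\mathbb E\iota_j\le 1+C\delta$ and $\mathbb P(\iota_j>2)=o(1)$.

Let $\mathcal E_j$ be the event
$$|\alpha_{j-1}-1|\le\delta,\qquad\varepsilon-C\delta\le\iota_{j-1}\le2,\qquad\pi_j(s_{j-1})\le\delta/\Gamma'.$$
Write $\langle\cdot\rangle$ for the average over the blocks with $n_{j-1}\ge N$, with weights proportional to $K/n_j$. The sum of these $K/n_j$ tends to $1/\delta$. The weights are at most $C_*$ times the uniform weights used in $\bar\pi$. Enlarging $B$ once more in Step 4, we may assume $C_*\bar\pi\le\delta^2/\Gamma'$. Then (7), (12), (14), (15) and Markov's inequality give
$$
\langle\mathbb P(\mathcal E_j^c)\rangle\le C\delta.\tag{17}
$$

We now bound $\Lambda_j$ from below on $\mathcal E_j$. Put $Y=S-(\sigma^2\kappa_j/a)D$. Discarding the exceptional event and using the coupling,
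$$E^r\operatorname{Var}^r(Y\mid\omega_j)\ge\mathcal V_{\Gamma'}(Y\mid s')-2\delta-o(1),$$
where the right side refers to a free run with density $g$.

Split this run into $K/k$ pieces of length $k$, and condition on the states between them. This can only decrease the residual variance, and it makes the pieces independent. The piece starting after time $n$ contributes a term of the form $S-ynD$, with
$$y=\frac{\sigma^2\kappa_j}{an}=\frac{\iota_{j-1}a}{\alpha_{j-1}}+o(1)\in[y_-,y_+].$$
Apply Lemma 4. In each piece, replace $g$ by $g_0$, which costs at most $\delta$ by (6), and apply (5). Finally, replace $aS/\sigma^2$ by $\Phi$, using (6) and Minkowski's inequality.

With $A'=1+2(A-1)/\varepsilon$, the result is that on $\mathcal E_j$
$$
\Lambda_j\ge\operatorname*{ave}_n\ \min_s\big[(1-\iota_{j-1}ac_{n,s})^2\wedge A'\big]-C\delta,\tag{18}
$$
where the average runs over the pieces of block $j$. We have used that $y\mapsto(1-yc)^2\wedge A'$ is Lipschitz on $[y_-,y_+]$, uniformly in $c\ge0$.

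**Step 7. Summation.** Let $\Psi(0)=0$ and $\Psi'(\iota)=1/\max(\iota,\varepsilon/2)$. We have
$$\iota_j-\iota_{j-1}=\frac K{n_j}\Big(\frac{I_j-I_{j-1}}{KJ}-\iota_{j-1}\Big)=O(1/N),$$
and $0\le\mathbb E\Psi(\iota_j)\le C$. Sum the Taylor expansions of $\Psi(\iota_j)-\Psi(\iota_{j-1})$ and divide by $\sum K/n_j$. This gives
$$
-C\delta\le\big\langle\mathbb E\big[\Psi'(\iota_{j-1})(1-\Lambda_j-\iota_{j-1})\big]\big\rangle.\tag{19}
$$

The integrand is always at most $2/\varepsilon$. For $\varepsilon\le\iota\le2$ and $c\ge0$,
$$\frac{1-[(1-\iota ac)^2\wedge A']}{\iota}=\max\Big(2ac-\iota a^2c^2,\ \frac{1-A'}\iota\Big)\le\frac{1-[(1-\varepsilon ac)^2\wedge A]}\varepsilon .$$
For $\varepsilon-C\delta\le\iota<\varepsilon$, the same bound holds up to $C\delta$. Inserting (17) and (18) into (19), we obtain
$$\Big\langle\operatorname*{ave}_n\ \min_s\big[(1-\varepsilon ac_{n,s})^2\wedge A\big]\Big\rangle\le1-\varepsilon+C\delta .$$
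The weights and the lists $(c_{n,s})_{s\le M}$ are the same for every $a\in\mathcal A$. For one sufficiently large $N$, they define a measure satisfying (4). This proves (3).

If $\varepsilon(a)=1$, then (3) says that $\nu$-almost every list contains $1/a$, which gives (a). If $M=1$, Jensen's inequality gives $(1-\varepsilon ac)^2\le1-\varepsilon$, where $c$ is the mean of $\nu$. This rearranges to (b). ∎

### 5.2. Proof of Theorem 2

**Upper bounds on the efficiency.** For $M=1$, Theorem 1(b) gives $\varepsilon\le1-(1-1/(ca))^2$ at $a=a_0$ and at $a=Ra_0$. The smaller of these two bounds is largest when $c=(1+R)/(2Ra_0)$, and it then equals $4R/(1+R)^2$.

For (b), integrate (3) against $da/a$ on $[a_0,Ra_0]$. A fixed list divides this range into at most $M$ intervals, on each of which one gain attains the minimum. Let their logarithmic lengths be $t_s$. Since
$$\min_c\int_0^{t_s}(1-ce^r)^2\,dr=t_s-2\tanh(t_s/2),$$
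concavity of $\tanh$ on $[0,\infty)$ yields
$$(1-\varepsilon)\log R\ge\log R-2M\tanh\frac{\log R}{2M}.$$
This is (b).

**Attainment.** We treat together algorithm (2) and the constant gain in (a). Fix $F\in\mathcal F(a)$ with $a\in[a_0,Ra_0]$, and now write $e_n=x_n-q$. Constants may depend on $F$ and on the algorithm. The gains are predictable and lie in a fixed interval $[c_-,c_+]\subset(0,\infty)$. With $\xi_n=F(x_{n-1})-\mathbb 1_{\{X_n\le x_{n-1}\}}$,
$$e_n=e_{n-1}-\frac{c_n}n\big(F(x_{n-1})-p\big)+\frac{c_n\xi_n}n .$$

*Localization.* Fix $\delta>0$. Outside $[-\delta/2,\delta/2]$, the drift at time $i$ points towards zero and has size at least $\mu/i$, for some $\mu>0$. Choose $\alpha\in(0,1)$ with $c_+\alpha<\mu(1-\alpha)$, and put $l=\lfloor n^\alpha\rfloor$. Deterministically, $|e_l|\le C+c_+\alpha\log n$.

By the maximal Azuma inequality, all partial sums of $c_i\xi_i/i$ after time $l$ lie in $[-\delta/8,\delta/8]$, except with probability $2e^{-c'l}$ for some $c'>0$. On that event, for large $n$, the error enters $[-\delta/2,\delta/2]$ by time $n$ and then stays in $[-\delta,\delta]$. Since $|e_n|=O(\log n)$,
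$$
\mathbb E\big[e_n^2\,\mathbb 1_{\{|e_n|>\delta\}}\big]=o(1/n).\tag{20}
$$

*The average gain.* In epoch $m\ge1$ of algorithm (2), there is a unique $j^*\in\{1,\dots,M-1\}$ with $d_{m,j^*-1}\le a<d_{m,j^*}$. In state $j^*$,
$$ac_n=\frac{te^{tw_m}}{e^t-1},\qquad w_m=\big\{t^{-1}\log(a/a_0)-m\sqrt2\big\}.$$

Suppose $w_m\in[\eta,1-\eta]$. If the estimate stays close enough to $q$ and $m$ is large, every conditional hit probability lies between $e^{-t\eta/2}a/k$ and $e^{t\eta/2}a/k$. A stage $j<j^*$ started in state $j$ then fails to advance with probability at most $\exp(-e^{kt\eta/2})$. Stage $j^*$, if present, advances with probability at most $2e^{-kt\eta/2}$. So state $j^*$ is selected with probability tending to one.

By Weyl's theorem, $(w_m)$ is equidistributed, uniformly in the starting index. Over a fixed number of epochs starting at time $n$, the estimate moves by $O(n^{-1/2})$. We deduce the following property.

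**(P)** For every $\eta>0$, there are $L$ and $\delta>0$ such that, for all large $n=m^2$ and on $\{|e_n|\le\delta\}$, the averages of $ac_i$ and $(ac_i)^2$ over the next $L$ epochs are within $\eta$ of $y$ and $y_2$ in conditional $L^2$ norm.

Here
$$y=\int_0^1\frac{te^{tw}}{e^t-1}\,dw=1,\qquad y_2=\int_0^1\Big(\frac{te^{tw}}{e^t-1}\Big)^2dw=\frac1{\varphi(t/2)}.$$
For the constant gain, (P) holds with $y=ac>1/2$ and $y_2=y^2$.

*Linearization.* Put $r_i=ye_{i-1}-c_i(F(x_{i-1})-p)$. Fix an integer $i_0>y$ and let $\beta_n=\prod_{i_0<i\le n}(1-y/i)^{-1}$, which is asymptotic to a constant times $n^y$. Then
$$
\beta_ne_n=e_{i_0}+\sum_{i_0<i\le n}\frac{\beta_i}i\,c_i\xi_i+\sum_{i_0<i\le n}\frac{\beta_i}i\,r_i.\tag{21}
$$

Divide time into groups of $L$ epochs. A group starting at $n$ has length $l_n=O(\sqrt n)$. Since $|F(x)-p|\le C|x-q|$, within that group
$$\|e_i-e_n\|_2=o(\|e_n\|_2)+o(n^{-1/2}).$$
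Decrease $\delta$ so that $|F(x)-p-a(x-q)|\le\eta|x-q|$ whenever $|x-q|\le\delta$. Then (P) and (20) give
$$
\Big\|\sum_{\text{group}}\frac{\beta_i}i\,r_i\Big\|_2\le\frac{\beta_nl_n}n\big(C\eta\|e_n\|_2+o(n^{-1/2})\big),\tag{22}
$$
where $C$ does not depend on $\eta$ or $L$.

Because $y>1/2$, the martingale in (21) has $L^2$ norm $O(n^{y-1/2})$. At the endpoints of the groups, (21) and (22) therefore bound $\sqrt n\|e_n\|_2$ by a constant plus $C\eta$ times its maximum over earlier endpoints. Taking $C\eta<1/2$ shows that $\|e_n\|_2=O(n^{-1/2})$.

Applying (22) again with arbitrarily small $\eta$ shows that the last sum in (21) is $o(n^{y-1/2})$ in $L^2$. An incomplete final group is negligible. Thus
$$\sqrt n\,e_n=\frac{\sqrt n}{\beta_n}\sum_{i_0<i\le n}\frac{\beta_i}i\,c_i\xi_i+o_{L^2}(1).$$

The increments of this martingale tend to zero uniformly. Its total conditional variance is bounded and, by (P) and (20), converges in probability to $\sigma^2y_2/(a^2(2y-1))$. The martingale central limit theorem and bounded convergence give (A2), with efficiency $(2y-1)/y_2$.

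For algorithm (2), this equals $\varphi(t/2)$. For the constant gain, it equals $1-(1-1/(ac))^2\ge4R/(1+R)^2$. ∎

## Appendix

The first lemma says that a finite memory retains a vanishing fraction of the variance of a long sum. Results of this kind are known in the study of the coin problem (Brody and Verbin, 2010; Braverman et al., 2020). We prove the version needed here.

**Lemma 3.** *For each $M$ there is a sequence $\epsilon_k\to0$ with the following property. Let $Z_i$ be i.i.d. random elements, and let $h$ satisfy $|h|\le1$ and $\mathbb Eh(Z_1)=0$. Let $s_i=T_i(s_{i-1},Z_i)\in\{1,\dots,M\}$, with $s_0$ fixed. Then*
$$\mathbb E\Big(\mathbb E\Big[\sum_{i\le k}h(Z_i)\,\Big|\,s_k\Big]\Big)^2\le\epsilon_kk .$$

*Proof.* Let $\epsilon_k\le1$ be the best constant, and suppose that $\epsilon=\limsup\epsilon_k>0$. Take systems of lengths $k\to\infty$ for which the left side divided by $k$ tends to $\epsilon$. Split each into blocks of lengths $k_i\sim\sqrt k$.

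Let $Y_i$ be the conditional mean of the $i$th block sum given all the states at block endpoints. By the Markov property, $Y_i$ depends only on the two states bordering that block. The $Y_i$ are martingale differences, with conditional variances at most $(\epsilon+o(1))k_i$ and fourth moments at most $3k_i^2$.

Put $Y=k^{-1/2}\sum Y_i$. Then $\mathbb EY^2\le\epsilon+o(1)$, while $\mathbb E(\mathbb E[Y\mid s_k])^2\to\epsilon$. Hence $Y-\mathbb E[Y\mid s_k]\to0$ in $L^2$. The total conditional variance of $Y$ is at most $\epsilon+o(1)$ and its mean tends to $\epsilon$, so it converges to $\epsilon$ in probability.

By the martingale central limit theorem, $Y$ converges in law to $\mathcal N(0,\epsilon)$. This normal law would then be a weak limit of laws supported on at most $M$ points, which is impossible. ∎

**Lemma 4.** *For every integer $m\ge1$ and all $\Gamma,\delta>0$, there is $\Gamma'$ such that all independent $Y_1,\dots,Y_m$ satisfy*
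$$\mathcal V_{\Gamma'}\Big(\sum_iY_i\Big)\ge\sum_i\mathcal V_\Gamma(Y_i)-\delta .$$

*Proof.* We may assume that the left side is less than $m\Gamma$. Conditioning on the other summands gives constants $h_i$ with $\mathbb E[(Y_i-h_i)^2\wedge\Gamma']<m\Gamma$. The event $E_i=\{|Y_i-h_i|\le\sqrt{\Gamma'}/(2m)\}$ therefore fails with probability at most $b=4m^3\Gamma/\Gamma'$.

On $\bigcap_iE_i$, the sum lies in an interval of length $\sqrt{\Gamma'}$. Hence, when $mb<1$,
$$\mathcal V_{\Gamma'}\Big(\sum_iY_i\Big)\ge(1-mb)\sum_i\operatorname{Var}(Y_i\mid E_i)\ge(1-mb)\sum_i\big(\mathcal V_\Gamma(Y_i)-b\Gamma\big).$$
Taking $\Gamma'$ large proves the claim. ∎

**Lemma 5.** *Let $P$ and $Q$ be laws of a finite sequence with the same initial law. Let $\Delta_j$ be the Kullback–Leibler divergence of the $j$th transition under $P$ from that under $Q$, given the past. For every $\eta>0$,*
$$\|P-Q\|\le P\Big(\sum_j\Delta_j>\eta\Big)+\sqrt{2\eta}.$$

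*Proof.* Let $Q'$ use the $j$th transition of $Q$ when $\sum_{i\le j}\Delta_i\le\eta$, and that of $P$ otherwise. Then $\mathrm{KL}(P\|Q')\le\eta$, so Pinsker's inequality gives $\|P-Q'\|\le\sqrt{\eta/2}$. Moreover,
$$\|Q'-Q\|\le Q'\Big(\sum_j\Delta_j>\eta\Big)\le P\Big(\sum_j\Delta_j>\eta\Big)+\sqrt{\eta/2}.\qquad∎$$

The last lemma is the Kolmogorov–Rogozin inequality (Rogozin, 1961).

**Lemma 6.** *Let $\mathcal Q(Y;l)=\sup_x\mathbb P(x\le Y\le x+l)$. There is an absolute constant $C$ such that, for independent $Y_j$ and $0<l\le l'$,*
$$\mathcal Q\Big(\sum_jY_j;\,l'\Big)\le C\,\frac{l'}l\Big(\sum_j\big(1-\mathcal Q(Y_j;l)\big)\Big)^{-1/2}.$$
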